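# Testing the Variance Function of a One-dimensional Nonstationary Process without Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe one realization of $Z(s)=\mu(s)+\sigma(s)X(s)$ at $n$ equally spaced points of $[0,1]$, where $X$ is a stationary Gaussian process whose variogram has index $\alpha\in(0,2)$. We test whether $\sigma$ is constant, assuming nothing about it under the alternative except positivity. Although such a function cannot be estimated consistently, the minimax separation rate is $n^{-(2\alpha+1)/(4\alpha+4)}$ in the mean square norm and $n^{-\alpha/(2\alpha+2)}\sqrt{\log n}$ in the supremum norm. With independent errors the first rate is $n^{-1/4}$, and a vanishing supremum norm separation is impossible. Correlation therefore does the work usually done by a smoothness assumption. One difference-based test attains both rates without knowing $\alpha$ or the correlation function.

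## 1 Introduction

Environmental and geological records are often modelled as a trend plus a stationary process multiplied by a standard deviation function. Before fitting that function, an analyst wants to know whether it is needed. Methods for fitting it assume that it is smooth. A check on stationarity should avoid that assumption, because the variance may jump, oscillate, or change at a few sites only.

Kim and Zhu (2016) estimate a smooth variance function in this model by averaging squared differences into a local variogram. In this paper we ask how small a departure from constant variance can be detected when the variance function is arbitrary. For exponential correlation the answer is $n^{-3/8}$ in the mean square norm and $n^{-1/4}\sqrt{\log n}$ in the supremum norm. In general, the mean square rate is the classical testing rate for functions of smoothness $\alpha/2+1/4$, although no smoothness is assumed.

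Heuristically, the reason is that $\sigma$ multiplies the path as well as its increments. A perturbation of $\sigma$ at frequency $k$ changes the local variogram, which supplies information of order $n$. It also adds a wave to the path, against noise with spectral density $k^{-1-\alpha}$, which supplies information of order $k^{1+\alpha}$. Rough perturbations thus reveal themselves, and the hardest frequency is $n^{1/(1+\alpha)}$. The main difficulty is that an arbitrary $\sigma$ can distort both sources of information, as well as any estimate of scale or correlation.

Section 2 reviews earlier tests. Section 3 states the model and the testing problem. Section 4 analyzes the statistics at a given bandwidth and proves the lower bounds. Section 5 selects the bandwidth from the data and proves the main result, Theorem 5.1. Section 6 lists what remains open.

## 2 Related Work

Brown and Levine (2007) and Wang et al. (2008) studied difference-based estimation of a variance function under independent errors. Anderes and Stein (2011) and Kim and Zhu (2016) allowed correlated errors, using local likelihood and differencing respectively. All of them treat smooth variance functions.

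Dette and Munk (1998) and Dette (2002) built tests of constant variance from squared differences. The closest work to ours is Kotekal and Kundu (2023), who found minimax rates for independent errors. They showed that Gaussian errors permit testing against arbitrary variance profiles, at the rate $n^{-1/4}$ in our units when the mean is smooth enough. The idea of dropping smoothness and relying on Gaussian fourth moments is theirs.

Schmidt et al. (2021) test for constant variance under short-range dependence. Brutsche and Riepl (2026) give sharp supremum norm results for Hölder volatility in the model $dZ=\sigma\,dW$. There $\sigma$ multiplies independent increments, so the second source of information is absent. To our knowledge, no separation rate was known for the model $\mu+\sigma X$ under infill sampling.

Hall and Jin (2010) showed that correlation can help to detect a sparse mean. Our lower bounds use the bump priors and second moment method of Ingster and Suslina (2003). We take higher-order differences from Istas and Lang (1997) and windowed detrending from Peng et al. (1994). Our power analysis rests on the anti-concentration inequality of Carbery and Wright (2001).

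## 3 Data Model and Definition

We observe
$$Z_i=\mu(s_i)+\sigma_iX(s_i),\qquad s_i=\frac{2i-1}{2n},\qquad i=1,\dots,n, \tag{1}$$
where $\sigma\in(0,\infty)^n$ is arbitrary and $X$ is a stationary Gaussian process with mean 0 and variance 1. To avoid rounding, $n$ is a power of two.

We write $\|x\|_p=(n^{-1}\sum_i|x_i|^p)^{1/p}$ for $x\in\mathbb R^n$, and $|x|$ for the Euclidean norm. Products of vectors such as $\sigma x$ are taken entrywise. Fix $0<\alpha_0\le\alpha_1<2$ and constants $c_f,c_\mu$.

**Definition 1.** For $\alpha\in[\alpha_0,\alpha_1]$, the correlation function $\rho(t)=\int e^{i\omega t}f(\omega)\,d\omega$ of $X$ is in the class $\mathcal F_\alpha$ if
$$c_f^{-1}\le(1+|\omega|)^{1+\alpha}f(\omega)\le c_f\quad\text{for all }\omega.$$

For suitable $c_f$, the class contains the exponential model ($\alpha=1$) and the Matérn model of smoothness $\alpha/2$. We do not require $f$ to be continuous.

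**Definition 2.** The mean $\mu$ is *admissible* if its oscillation on $[0,1]$ is at most $c_\mu\|\sigma\|_2$ and, on every interval $J\subset[0,1]$, it is uniformly within $c_\mu\|\sigma\|_2|J|^{\alpha/2+1/4}$ of an affine function.

This is a Hölder condition of order $\alpha/2+1/4$, measured in units of the noise. We assume throughout that $\rho\in\mathcal F_\alpha$ and that $\mu$ is admissible.

**Definition 3.** The departure from constant variance is $d_p(\sigma)=\inf_c\|\sigma-c\|_p/\|\sigma\|_2$. The separation rates are
$$\varepsilon_{n,p}=n^{-\frac{2\alpha+1}{4\alpha+4}}\quad(1\le p\le2),\qquad \varepsilon_{n,\infty}=n^{-\frac{\alpha}{2\alpha+2}}\sqrt{\log n}.$$

The constants in $\lesssim$, $\asymp$, $O(\cdot)$ and "large $n$" depend only on $\alpha_0,\alpha_1,c_f,c_\mu$ and on the fixed numbers $\eta,t,H$ of the statement at hand. They never depend on $\sigma$. Our tests are scale invariant, so in the upper bounds we normalize $\|\sigma\|_2=1$.

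Let $\Gamma$ be the covariance matrix of $X$ on the grid. The sampled process has spectral density
$$F(\lambda)=n\sum_{l\in\mathbb Z}f(n(\lambda+2\pi l))\asymp n(1+n|\lambda|)^{-1-\alpha},\qquad|\lambda|\le\pi. \tag{2}$$
Hence $\lambda_{\min}(\Gamma)\gtrsim n^{-\alpha}$. Definition 1 also gives $1-\rho(t)\lesssim|t|^\alpha$. For the restriction $u$ of any fixed smooth function to the grid, Lemma S1 in the Supplementary Material gives
$$\|u\|_\Gamma:=(u^\top\Gamma^{-1}u)^{1/2}\lesssim1,\qquad\|\Gamma^{-1/2}\operatorname{diag}(u)\Gamma^{1/2}\|_{op}\lesssim1. \tag{3}$$

## 4 Theoretical Results

Section 4.1 defines the statistics, and Section 4.2 computes their moments. Section 4.3 shows that they are small under constant variance. Section 4.4 shows that they can be small only if the variance is nearly constant. Section 4.5 gives the lower bounds.

### 4.1 Test statistics

For $x\in\mathbb R^n$ define the second-order pseudo-residuals
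$$Y_j(x)=x_{4j-3}-x_{4j-2}-x_{4j-1}+x_{4j},\qquad j=1,\dots,N=n/4.$$
A bandwidth is a power of two $b\le n/32$. It divides the grid into $K=N/b$ consecutive *cells*, each with $4b$ observations and $b$ pseudo-residuals. Cells $2k-1$ and $2k$ form a *window*. Each window lies in one quarter of the grid. We use the following quantities.

- $Y_{(k)}\in\mathbb R^b$ collects the pseudo-residuals of cell $k$, and $V_k=|Y_{(k)}|^2/b$ is the local variogram estimate for that cell.
- $\bar V$ is the average of all $Y_j^2$, and $V^{(q)}$ is their average over quarter $q=1,\dots,4$.
- $R(x)=x-Px$, where $P$ fits a straight line by least squares in each window, and $R^{(q)}$ is the average of $R_i^2$ over quarter $q$.
- $S(x)=\|x-\bar x\|_2^2$ is the sample variance.

When the argument is omitted, it is $Z$.

For $a\in\mathbb R^K$ put $\operatorname{disp}(a)=K^{-1}\sum_k(a_k-\bar a)^2$. Let $\mathcal T$ be the orthogonal projection onto $b\times b$ Toeplitz matrices, which averages along diagonals. Define
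$$U=\operatorname{disp}(V)-2b^{-2}\|\mathcal T\widehat M\|_F^2,\qquad\widehat M=K^{-1}\sum_kY_{(k)}Y_{(k)}^\top .$$
The second term estimates the dispersion that a stationary Gaussian process would produce, without using $\rho$.

With $\delta_2=(b\sqrt K)^{-1/2}$ and $\delta_\infty=(\log n/b)^{1/2}$, the five discrepancies are
$$D_1=\sqrt n\max_{q=1,2}|V^{(q)}-V^{(q+2)}|,\qquad D_2=\delta_\infty^{-1}\max_k|V_k-\bar V|,\qquad D_3=\delta_2^{-1}|U|^{1/2},$$
$$D_4=\delta_2^{-2}\max_{q=1,2}|R^{(q)}-R^{(q+2)}|,\qquad D_5=\delta_\infty^{-2}\max_iR_i^2 .$$
Let $v=\operatorname{var}Y_j(X)$ and
$$D(b)=\max(D_1/v,\ D_2/v,\ D_3/v,\ D_4,\ D_5).$$
Section 5 replaces this normalization by an observable one.

In Sections 4.2–4.4 we assume
$$H^{-1}\le b/b_n\le H,\qquad b_n=n^{\alpha/(1+\alpha)}. \tag{4}$$
Then $K^{1+\alpha}\asymp n$, $(b/n)^\alpha\asymp1/b$, $\delta_2\asymp\varepsilon_{n,2}$, $\delta_\infty\asymp\varepsilon_{n,\infty}$, and $\log n/n\lesssim\delta_2^2\lesssim\delta_\infty^2$.

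### 4.2 Moments of the statistics

By (2), $\lambda^4F(\lambda)\lesssim n^{-\alpha}$. Together with the bound on $\lambda_{\min}(\Gamma)$ and Definition 2, this gives
$$v\asymp n^{-\alpha},\qquad\|\operatorname{cov}Y(X)\|_{op}\lesssim v,\qquad E\bar V\gtrsim v,\qquad\nu_j^2\lesssim vn^{-1/2}, \tag{5}$$
where $\nu=Y(\mu)$.

Let $(\epsilon_1,\dots,\epsilon_4)=(1,-1,-1,1)$. For $x\in\mathbb R^4$,
$$\operatorname{var}\sum_a\epsilon_ax_aX(s_a)=\Big(\sum_a\epsilon_ax_a\Big)^2+vQ(x),$$
where
$$Q(x)=-\frac2v\sum_{a<a'}\epsilon_a\epsilon_{a'}x_ax_{a'}\Big\{1-\rho\Big(\frac{a'-a}n\Big)\Big\}.$$
The form $Q$ has bounded coefficients, and $Q(c,c,c,c)=c^2$. Let $w_k$ be the average of $Q$ over the $b$ quadruples of $\sigma$ in cell $k$. Then
$$EV_k=vw_k+V_k(\sigma)+V_k(\mu). \tag{6}$$
The first term carries the signal. The second is the distortion caused by the roughness of $\sigma$.

If $W$ is a Gaussian vector with second moment matrix $M_W$ and $A$ is symmetric, then
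$$\operatorname{var}(W^\top AW)\le2\operatorname{tr}(AM_WAM_W)\le2\|A\|_{op}^2\|M_W\|_F^2. \tag{7}$$
Write $\Sigma=\operatorname{cov}Y$ and $M=\Sigma+\nu\nu^\top$. Let $M_k$ be the diagonal block of $M$ for cell $k$, and let $\bar M=E\widehat M$.

**Lemma 4.1.** *Suppose that $\|\Sigma\|_F\lesssim v\sqrt n$. Then $b^{-2}E\|\mathcal T(\widehat M-\bar M)\|_F^2\lesssim v^2\log n/n$, and*
$$EU=\operatorname{disp}(EV)+\frac2{b^2K}\min_{T\text{ Toeplitz}}\sum_k\|M_k-T\|_F^2+O(v^2\log n/n).$$

*Proof.* By (5), $\|M\|_F\lesssim v\sqrt n$. The $l$th diagonal of $\mathcal T\widehat M$ has $b-|l|$ equal entries. Each is a quadratic form in $Y$ whose symmetric matrix has operator norm at most $\{K(b-|l|)\}^{-1}$. By (7),
$$b^{-2}E\|\mathcal T(\widehat M-\bar M)\|_F^2\le\frac{2\|M\|_F^2}{b^2K^2}\sum_{|l|<b}\frac1{b-|l|}\lesssim\frac{v^2\log n}n.$$

Next,
$$E\operatorname{disp}(V)=\operatorname{disp}(EV)+K^{-1}\sum_k\operatorname{var}V_k-\operatorname{var}\bar V,\qquad \operatorname{var}V_k=2b^{-2}(\|M_k\|_F^2-|\nu_{(k)}|^4).$$
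Both $\operatorname{var}\bar V$ and $b^{-2}|\nu_{(k)}|^4$ are $O(v^2/n)$. Finally, $K^{-1}\sum_k\|M_k\|_F^2-\|\mathcal T\bar M\|_F^2$ is the minimum of $K^{-1}\sum_k\|M_k-T\|_F^2$ over Toeplitz $T$. ∎

### 4.3 Constant variance

**Theorem 4.1.** *If $\sigma\equiv1$ and (4) holds, then $ED(b)\lesssim1$.*

*Proof.* By (5), $\|\Sigma\|_{op}\lesssim v$ and $\|M\|_F\lesssim v\sqrt n$. Also $EV_k=v+O(vn^{-1/2})$.

*The statistic $D_1$.* Each contrast has mean $O(vn^{-1/2})$ and, by (7), variance $O(v^2/n)$.

*The statistic $D_2$.* The variable $V_k-EV_k$ is the sum of two terms. One is a centered Gaussian quadratic form with $b$ eigenvalues of size $O(v/b)$. The other is a centered Gaussian variable with variance $O(v^2/b)$. Bernstein's inequality and a union bound give $E\max_k|V_k-v|\lesssim v\delta_\infty$, because $b\gg\log n$.

*The statistic $D_3$.* All diagonal blocks of $\Sigma$ equal one Toeplitz matrix. Taking it as $T$ in Lemma 4.1 gives $|EU|\lesssim v^2\log n/n$.

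For the variance we use the Gaussian Poincaré inequality, $\operatorname{var}U\le\|\Sigma\|_{op}E|\nabla_YU|^2$. The gradient with respect to $Y_{(k)}$ is
$$\frac4{Kb}(V_k-\bar V)Y_{(k)}-\frac8{Kb^2}(\mathcal T\widehat M)Y_{(k)}.$$
Consequently
$$|\nabla_YU|^2\lesssim\frac1{K^2b}\sum_k(V_k-\bar V)^2V_k+\frac1{Kb^3}\|\mathcal T\widehat M\|_F^2\,\bar V .$$
We have $E(V_k-\bar V)^2\lesssim v^2/b$. We also have $\|\bar M\|_F\lesssim v\sqrt b$, so Lemma 4.1 gives $E\|\mathcal T\widehat M\|_F^2\lesssim bv^2$. By Cauchy–Schwarz and Lemma S2(a), the expectation of each product above is at most a constant times the product of the expectations. Hence $\operatorname{var}U\lesssim v^4/(Kb^2)=v^4\delta_2^4$, and $ED_3\lesssim v$.

*The statistics $D_4$ and $D_5$.* The rows of $P$ sum to one, and its entries are $O(1/b)$ within a window. Thus $R_i(X)=\sum_jP_{ij}\{X(s_i)-X(s_j)\}$, and
$$\operatorname{var}R_i(X)\lesssim(b/n)^\alpha\asymp1/b,\qquad R_i(\mu)^2\lesssim(b/n)^{\alpha+1/2}\asymp\delta_2^2 .$$
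The Gaussian maximal inequality now gives $ED_5\lesssim1$.

Let $y=(I-P)x$ with $|x|\le1$. In each window $y$ is orthogonal to the affine functions. It is therefore the second difference of a sequence $z$ with $|z|\lesssim b^2$. By (2),
$$y^\top\Gamma y\lesssim\sup_{|\lambda|\ge1/b}F(\lambda)+b^4\sup_{|\lambda|\le1/b}\lambda^4F(\lambda)\lesssim n^{-\alpha}b^{1+\alpha}\asymp1 .$$
So $\operatorname{cov}R(X)$ has bounded operator norm and trace $O(K)$, and its Frobenius norm is $O(\sqrt K)$. Also $|R(\mu)|^2\lesssim n\delta_2^2\asymp\sqrt K$.

By (7), each contrast in $D_4$ has standard deviation $O(\sqrt K/n)=O(\delta_2^2)$. Its mean is $O(\delta_2^2)$, since by stationarity $X$ contributes equally to every quarter. ∎

### 4.4 Arbitrary variance

Under an arbitrary $\sigma$ the statistics need not concentrate. We use Lemma S2 instead, which has the following consequence for a homogeneous polynomial $\Pi$ of degree at most four and a fixed smooth function $u$:
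$$\Pr(|\Pi(Z)|\le\tau)\ge\eta\quad\Longrightarrow\quad\{E\,\Pi(Z)^2\}^{1/2}+|\Pi(\sigma u)|\lesssim\tau. \tag{8}$$
Indeed, the top-degree part of $x\mapsto\Pi(\mu+\sigma x)$ is $\Pi(\sigma x)$, and $\|u\|_\Gamma\lesssim1$ by (3). In words, a statistic that is often small on the data is also small on the noiseless input $\sigma u$.

For a quarter $q$, let $q'=q\pm2$ be the quarter with which it is compared. Fix a smooth function $u_q$ that equals 1 on quarter $q$ and 0 on quarter $q'$. This is possible because the two quarters are a distance $1/4$ apart.

**Lemma 4.2.** *If $\Pr(D_1\le\tau)\ge\eta$, then $\|\Sigma\|_F/N+\bar V(\sigma)\lesssim\tau/\sqrt n$.*

*Proof.* Let $A_q$ be the matrix of the form $x\mapsto V^{(q)}(\sigma x)$. Whatever the mean, the variance of $V^{(q)}-V^{(q')}$ is at least $2\|\Gamma^{1/2}(A_q-A_{q'})\Gamma^{1/2}\|_F^2$. By (8), this Frobenius norm is $O(\tau/\sqrt n)$.

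With $G=\operatorname{diag}(u_q)$ we have $G(A_q-A_{q'})G=A_q$. So (3) gives $\|\Gamma^{1/2}A_q\Gamma^{1/2}\|_F\lesssim\tau/\sqrt n$, and the same bound holds for $\bar A=\frac14\sum_qA_q$.

The matrix $\Gamma^{1/2}\bar A\Gamma^{1/2}$ has the same nonzero eigenvalues as $\Sigma/N$. Moreover,
$$\bar V(\sigma)=\mathbf 1^\top\bar A\mathbf 1\le\|\mathbf 1\|_\Gamma^2\,\|\Gamma^{1/2}\bar A\Gamma^{1/2}\|_{op}.\qquad∎$$

**Theorem 4.2.** *Assume (4), and suppose that $\Pr\{D(b)\le t\}\ge\eta$. Then, for large $n$, there is a number $c$ with $\|\sigma-c\|_2\lesssim\delta_2$ and $\|\sigma-c\|_\infty\lesssim\delta_\infty$.*

*Proof.* *Step 1: the overall level.* Lemma 4.2 gives
$$\bar V(\sigma)\lesssim vn^{-1/2},\qquad\|\Sigma\|_F\lesssim v\sqrt n. \tag{9}$$
We have $\bar w\lesssim1$, because $Q$ has bounded coefficients. By (5), (6) and (9), also $\bar w\gtrsim1$. Put $c=\bar w^{1/2}\asymp1$.

*Step 2: the rough part of $\sigma$.* Let $r=R(\sigma)$. Apply (8) to each $R_i$ with $u=1$. The bound on $D_5$ gives $\|r\|_\infty\lesssim\delta_\infty$.

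Next apply (8) to $R^{(q)}-R^{(q')}$ with $u=u_q$. At $\sigma u_q$ this contrast equals $R^{(q)}(\sigma)$. The bound on $D_4$ therefore gives $\|r\|_2\lesssim\delta_2$.

*Step 3: the cell averages.* Apply (8) to $V_k-\bar V$ with $u=1$. The bound on $D_2$ shows that both $E(V_k-\bar V)$ and $V_k(\sigma)-\bar V(\sigma)$ are $O(v\delta_\infty)$. By (5) and (6),
$$\max_k|w_k-c^2|\lesssim\delta_\infty. \tag{10}$$

Apply (8) to $U$ with $u=1$. The bound on $D_3$ gives $|EU|+|U(\sigma)|\lesssim v^2\delta_2^2$. Lemma 4.1 applies by (9), and its middle term is nonnegative. Hence $\operatorname{disp}(EV)\lesssim v^2\delta_2^2$.

For any input, $\|\mathcal T\widehat M\|_F\le\operatorname{tr}\widehat M=b\bar V$. Therefore
$$\operatorname{disp}V(\sigma)\le U(\sigma)+2\bar V(\sigma)^2\lesssim v^2\delta_2^2 .$$
By (5) and (6) again,
$$K^{-1}\sum_k(w_k-c^2)^2\lesssim\delta_2^2. \tag{11}$$

*Step 4: reconstruction in one window.* Fix a window, and let $w_-,w_+$ be the values of $w$ on its two cells. Let $m-d$ and $m+d$ be the averages of the line $P\sigma$ on those cells, so that $m$ is the average of $\sigma$ on the window. Since $\sigma>0$ and $|P_{ij}|\lesssim1/b$, we have $|P\sigma|\lesssim m$ on the window. In particular $|d|\lesssim m$.

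Let $e$ be the root mean square of $r$ on the window, and put
$$\xi=|w_--c^2|+|w_+-c^2|,\qquad e'=e+|d|/b.$$
Step 2 and (10) show that $e$ and $\xi$ tend to zero uniformly over windows.

On each quadruple, replace $\sigma$ by the average of $P\sigma$ over that quadruple. This changes $\sigma$ by $O(e')$ in root mean square. The squares of the new values average to $(m\pm d)^2+\kappa d^2$ on the two cells, where $\kappa=(1-b^{-2})/3$. The properties of $Q$ and Cauchy–Schwarz give
$$|w_\pm-(m\pm d)^2-\kappa d^2|\lesssim(m+e')e'. \tag{12}$$
In particular $c^2-\xi\le w_\pm\lesssim(m+e)^2$. So $m\gtrsim1$ and $e'\lesssim m$.

Subtracting the two relations in (12) gives $4m|d|\le\xi+O\{m(e+|d|/b)\}$. Since $b\to\infty$, it follows that $|d|\lesssim\xi+e$. Adding the two relations gives $|m^2-c^2|\lesssim\xi+d^2+me'$, and hence $|m-c|\lesssim\xi+e$.

On the window $|P\sigma-m|\le2|d|$, so
$$|\sigma_i-c|\lesssim|r_i|+e+\xi .$$
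Taking the maximum and using Step 2 and (10) gives the supremum bound. Averaging squares and using Step 2 and (11) gives the mean square bound. ∎

### 4.5 Lower bounds

The lower bounds hold for every member of $\mathcal F_\alpha$, even when the correlation and the mean are known.

**Theorem 4.3.** *Let $\rho\in\mathcal F_\alpha$, $\mu=0$, $p\in[1,2]\cup\{\infty\}$ and $\eta\in(0,1)$. There is $c_\eta>0$ such that, for large $n$, every test $\psi$ satisfies*
$$\Pr\nolimits_{\sigma\equiv1}(\psi\text{ rejects})+\sup_{\sigma:\ d_p(\sigma)\ge c_\eta\varepsilon_{n,p}}\Pr\nolimits_\sigma(\psi\text{ accepts})\ge1-\eta .$$

*Proof.* Let $b$ be the largest power of two not exceeding $b_n$. Take a smooth $\varphi:\mathbb R\to[0,1]$ that equals 1 on $[3/8,5/8]$ and vanishes outside $[1/4,3/4]$. For $x\in\mathbb R^K$ put
$$g_x(s)=\sum_kx_k\varphi(Ks-k+1).$$
The alternatives are $\sigma=1+g_x$ with $\max_k|x_k|\le\tau$, where $\tau\to0$.

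*Step 1: reveal the low frequencies.* Write $X=X^{lo}+X^{hi}$ with independent stationary Gaussian terms. The spectral density of $X^{hi}$ is $f$ for $|\omega|>K$ and $c_f^{-1}(2K)^{-1-\alpha}$ for $|\omega|\le K$. This density is at most $f$, so the decomposition exists. Since $K^{1+\alpha}\asymp n$, the sampled process $X^{hi}$ has spectral density $\asymp(1+b|\lambda|)^{-1-\alpha}$. Let $\Omega$ be its covariance matrix.

The spectrum of $X^{lo}$ lies in $[-K,K]$. For $j=0,1,2$, the $j$th derivative of $X^{lo}$ divided by $K^j$ thus has spectral density at most $f$. By Dudley's entropy bound, the expected supremum of its absolute value on $[0,1]$ is $O(1)$. With probability at least $1-\eta/2$, all three suprema are $O(1)$. We give $X^{lo}$ to the statistician and condition on a path in this event.

The vector $\Omega^{-1/2}(Z-X^{lo})$ is $N(0,I)$ under the null. Under $1+g_x$ it is $N(a_x,I+A_x)$, where
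$$a_x=\Omega^{-1/2}(g_xX^{lo}),\qquad B_x=\Omega^{-1/2}\operatorname{diag}(g_x)\Omega^{1/2},\qquad A_x=B_x+B_x^\top+B_xB_x^\top .$$
Note that $a_x$ and $B_x$ are linear in $x$, and that $B_xa_y=\Omega^{-1/2}(g_xg_yX^{lo})$. Lemma S1 with $\ell=b$ gives, for all $x,y\in\mathbb R^K$,
$$\|B_x\|_{op}\lesssim\max_k|x_k|,\qquad\|B_x\|_F+|a_x|\lesssim\sqrt b\,|x|,\qquad|B_xa_y|\lesssim\sqrt b\,|x|\max_k|y_k|. \tag{13}$$

*Step 2: the second moment.* Let $L_x$ be the conditional likelihood ratio of the alternative $x$ to the null. By Lemma S3 and (13),
$$\log E_0L_xL_y=x^\top Wy+x^\top\theta(y)+y^\top\theta(x)+O\{\tau^2b(|x|^2+|y|^2)\}. \tag{14}$$
Here the matrix $W$ and the vector $\theta(y)$ are defined by
$$x^\top Wy=\tfrac12\operatorname{tr}\{(B_x+B_x^\top)(B_y+B_y^\top)\}+a_x^\top a_y,$$
$$x^\top\theta(y)=\operatorname{tr}(B_xB_yB_y^\top)+a_y^\top B_xa_y .$$
By (13), $\|W\|_{op}\lesssim b$ and $|\theta(y)|\lesssim\tau b|y|$. For a prior on $x$, one plus the $\chi^2$ divergence of the mixture from the null is the average of $E_0L_xL_y$ over independent draws $x$ and $y$.

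*Step 3: the case $p\le2$.* Let the $x_k$ be independent and uniform on $\{-\tau,\tau\}$, with $\tau=\zeta\delta_2$. A fixed fraction of the sites has $\sigma_i=1$, and another fixed fraction has $|\sigma_i-1|=\tau$. Hence $d_p(\sigma)\gtrsim\tau$.

Separate the first three terms of (14) by Hölder's inequality. In each of them, integrate the variable that enters linearly, using $Ee^{x^\top z}\le e^{\tau^2|z|^2/2}$. This gives
$$\log(1+\chi^2)\lesssim\tau^4b^2K+\tau^6b^2K+\tau^4bK\lesssim\zeta^4 .$$

*Step 4: the case $p=\infty$.* Let $x$ be $\tau$ times a uniformly chosen coordinate vector, with $\tau=\zeta\delta_\infty$. Then $d_\infty(\sigma)\gtrsim\tau$. The last three terms of (14) are $O(\tau^3b)=o(1)$.

We have $|W_{jk}|\lesssim b$ and $K^{-2}\sum_{j,k}|W_{jk}|\le\|W\|_F/K\lesssim b/\sqrt K$. Using $e^z\le1+|z|e^{|z|}$,
$$K^{-2}\sum_{j,k}e^{\tau^2W_{jk}}\le1+O\big(K^{-1/2}n^{O(\zeta^2)}\log n\big).$$
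Since $K\gtrsim n^{1/3}$, the divergence tends to zero when $\zeta$ is small.

In both cases we can choose $\zeta$ so that the conditional total variation distance is at most $\eta/2$. The unconditional distance is then at most $\eta$, which proves the theorem. ∎

**Remark 1.** In Step 3 we have $\tau\asymp\zeta K^{-(\alpha/2+1/4)}$. The alternatives therefore lie in a fixed Hölder ball of order $\alpha/2+1/4$. Assuming any smoothness up to that order does not improve the mean square rate.

## 5 Bandwidth Selection

The bandwidth $b_n$ depends on $\alpha$, but it is needed only up to a constant factor. The following procedure uses neither $\alpha$ nor $\rho$.

1. Compute $\hat\alpha=\log(S/\bar V)/\log n$, truncated to $[\alpha_0,\alpha_1]$.
2. Let $\hat b$ be the largest power of two not exceeding $n^{\hat\alpha/(1+\hat\alpha)}$. For large $n$ this is at most $n/32$.
3. Compute $D_1,\dots,D_5$ at bandwidth $\hat b$.
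4. Reject constant variance if $\max(D_1,D_2,D_3)>t\bar V$ or $\max(D_4,D_5)>tS$.

A rough $\sigma$ can bias $\hat\alpha$. The proof below shows that it then triggers $D_1$, which does not depend on the bandwidth.

**Theorem 5.1.** *For each $\eta\in(0,1)$ there are $t$, $C$ and $n_0$, depending only on $\eta,\alpha_0,\alpha_1,c_f,c_\mu$, with the following property. For all $n\ge n_0$, all $\alpha\in[\alpha_0,\alpha_1]$, all $\rho\in\mathcal F_\alpha$ and all admissible means:*

*(i) if $\sigma$ is constant, the test rejects with probability at most $\eta$;*

*(ii) if $\sigma\in(0,\infty)^n$ satisfies $d_p(\sigma)\ge C\varepsilon_{n,p}$ for some $p\in[1,2]\cup\{\infty\}$, the test accepts with probability at most $\eta$.*

*Together with Theorem 4.3, this shows that $\varepsilon_{n,p}$ is the minimax separation rate, whether or not the correlation is known.*

*Proof.* We first show that $ES\asymp1$ for every $\sigma$ with $\|\sigma\|_2=1$. The upper bound follows from Definition 2. For the lower bound, $\Gamma\succeq uu^\top/\|u\|_\Gamma^2$ implies $ES\gtrsim S(\sigma u)$ for $u=1$ and for $u(s)=s$. Either $S(\sigma)^{1/2}\ge0.1$, or else $\bar\sigma\ge0.99$ and
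$$S(\sigma s)^{1/2}\ge0.99\,S(s)^{1/2}-0.1\ge0.1 .$$

By (5) and (6), there is a constant $C_1$, independent of $t$ and $\eta$, such that
$$E\bar V\le C_1v+\bar V(\sigma). \tag{15}$$

Suppose that $E\bar V\le2C_1v$. Then $E\bar V\asymp v$ by (5). Markov's inequality and Lemma S2(a) bound $\bar V/v$ and $S$ above and below with probability at least $1-\eta/2$. On that event $|\hat\alpha-\alpha|\lesssim1/\log n$. So there is $H$, independent of $t$, for which the event
$$\mathcal G=\{\bar V/v,\ S\text{ and }\hat b/b_n\text{ all lie in }[H^{-1},H]\}$$
has probability at least $1-\eta/2$. Let $\mathcal B$ be the set of bandwidths satisfying (4) for this $H$. Its size is bounded.

(i) If $\sigma\equiv1$, then $\bar V(\sigma)=0$, so the bound on $\Pr(\mathcal G)$ applies. Rejection on $\mathcal G$ implies $\sum_{b\in\mathcal B}D(b)>t/H$. By Theorem 4.1 and Markov's inequality, this has probability at most $\eta/2$ for large $t$. Fix such a $t$.

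(ii) Suppose that the test accepts with probability greater than $\eta$. By Markov's inequality,
$$\Pr(D_1\le2tE\bar V/\eta)\ge\eta/2 .$$
Lemma 4.2 gives $\bar V(\sigma)\lesssim n^{-1/2}E\bar V$. By (15), $E\bar V\le2C_1v$ for large $n$, so again $\Pr(\mathcal G)\ge1-\eta/2$.

Acceptance and $\mathcal G$ thus occur together with probability at least $\eta/2$. Hence some nonrandom $b\in\mathcal B$ satisfies
$$\Pr\{D(b)\le tH\}\ge\frac{\eta}{2|\mathcal B|}.$$
Theorem 4.2 gives $d_2(\sigma)\lesssim\varepsilon_{n,2}$ and $d_\infty(\sigma)\lesssim\varepsilon_{n,\infty}$. Since $d_p\le d_2$ for $p\le2$, (ii) holds for large $C$. ∎

**Remark 2.** Adaptation to the smoothness of a signal costs a power of $\log\log n$ in testing (Spokoiny, 1996). Here the effective smoothness belongs to the noise and can be read from the data, so adaptation costs only a constant factor.

**Remark 3.** The shape $\sigma/\|\sigma\|_2$ cannot be estimated consistently over this class, even with $\mu$ and $\rho$ known. Let $X'$ be an independent copy of $X$. Consider the event that one of the two paths is uniformly within $0.01$ of $3/2$ and the other is uniformly within $0.01$ of $5/4+s/2$. It has positive probability, because smooth functions lie in the Cameron–Martin space of $X$.

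On this event the two shapes are a fixed distance apart. The data $Z=X'X$ follow (1) with $\sigma=X'$, and equally with $\sigma=X$. By symmetry, every estimator misses by a fixed amount with a probability that does not tend to zero.

**Remark 4.** Gaussianity cannot be weakened to stationarity alone. With $\Theta$ uniform on $[0,2\pi]$, a multiple of $\{2+\cos(2\pi s+\Theta)\}X(s)$ is stationary and satisfies Definition 1 with a larger $c_f$. Its law is a mixture of Gaussian alternatives at a fixed distance from the null.

## 6 Summary and Future Work

We have found the minimax rates for testing constant variance from one realization of a correlated process, with no condition on the variance function beyond positivity. Both rates improve on their counterparts for independent errors. One test attains them by combining the local variogram with detrended residuals at a second, data-driven scale. The results concern rates only: we have not optimized the threshold or studied the test by simulation.

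Three questions remain.

- For $2<p<\infty$, interpolating the two bounds of Theorem 4.2 shows that the test detects departures of order $n^{-(\alpha+1/p)/(2\alpha+2)}(\log n)^{1/2-1/p}$. We have not proved a matching lower bound.
- We do not claim that the smoothness $\alpha/2+1/4$ required of the mean is minimal.
- The rates for random fields, and for a correlation range that shrinks with $n$, are still to be determined.

## Supplementary Material

Let $\Delta$ denote the forward difference. For a finitely supported sequence $g$ on $\mathbb Z$ and $\ell\ge1$, put
$$[g]_2^2=\sum_{j=0}^2\ell^{2j}\sum_i|\Delta^jg_i|^2,\qquad[g]_\infty=\sum_{j=0}^2\ell^j\max_i|\Delta^jg_i| .$$

**Lemma S1.** *Let $\Omega$ be the covariance matrix of $n$ consecutive terms of a stationary sequence with spectral density $F(\lambda)\asymp\kappa(1+\ell|\lambda|)^{-1-\alpha}$ on $[-\pi,\pi]$. Restrict $g$ to these $n$ sites and put $B=\Omega^{-1/2}\operatorname{diag}(g)\Omega^{1/2}$. Then*
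$$\|g\|_\Omega^2\lesssim\kappa^{-1}[g]_2^2,\qquad\|B\|_{op}\lesssim[g]_\infty,\qquad\|B\|_F\lesssim[g]_2 .$$

*Proof.* For $u\in\mathbb R^n$,
$$\|u\|_\Omega^2=\min_z\ (2\pi)^{-2}\int_{-\pi}^\pi|\hat z|^2/F, \tag{16}$$
where $z$ ranges over the square summable extensions of $u$ to $\mathbb Z$. One inequality is Cauchy–Schwarz applied to $u^\top y$ with $y=\Omega^{-1}u$. Equality holds for $\hat z=2\pi F\hat y$. The first claim follows from (16), since $1+\alpha\le4$.

Consider the norms $\{\int|\hat z|^2(1+\ell|\lambda|)^a\,d\lambda\}^{1/2}$. Multiplication by $g$ has norm $O([g]_\infty)$ for $a=0$, and also for $a=4$ by the discrete Leibniz rule. Interpolation of weighted $L^2$ spaces gives the same bound for $a=1+\alpha$. By (16), $\|gu\|_\Omega\lesssim[g]_\infty\|u\|_\Omega$, which is the second claim.

Finally, if $\tilde X$ is the centered stationary sequence, then $\|B\|_F^2=E\|g\tilde X\|_\Omega^2$. By (16),
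$$\|B\|_F^2\lesssim\iint|\hat g(\lambda-\lambda')|^2\,\frac{F(\lambda')}{F(\lambda)}\,d\lambda\,d\lambda' .$$
The ratio is at most a constant times $\{1+\ell\operatorname{dist}(\lambda-\lambda',2\pi\mathbb Z)\}^4$. So the integral is $O([g]_2^2)$. ∎

Taking $\kappa=\ell=n$ and a smooth, compactly supported extension of $u$ gives (3).

**Lemma S2.** *Let $\Pi$ be a polynomial of degree at most $d\le4$ in $X\sim N(0,\Gamma)$, with homogeneous part $\Pi_d$ of degree $d\ge1$. Put $\|\Pi\|=\{E\,\Pi(X)^2\}^{1/2}$ and assume $\|\Pi\|>0$.*

*(a) There is an absolute constant $C$ with $\Pr(|\Pi(X)|\le\epsilon\|\Pi\|)\le C\epsilon^{1/d}$ for all $\epsilon>0$. In particular, $\|\Pi\|\lesssim E|\Pi(X)|$.*

*(b) For every $u\in\mathbb R^n$, $|\Pi_d(u)|\le\|u\|_\Gamma^d\,\|\Pi\|$.*

*Proof.* Part (a) is the Gaussian case of Theorem 8 of Carbery and Wright (2001). Its constant does not depend on the dimension.

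For (b), take $\|u\|_\Gamma=1$, so that $\xi=u^\top\Gamma^{-1}X$ is standard normal. Let $\mathrm{He}_d$ be the Hermite polynomial, with $E\,\mathrm{He}_d(\xi)^2=d!$. Gaussian integration by parts gives
$$d!\,\Pi_d(u)=E\,\partial_u^d\Pi(X)=E\{\Pi(X)\mathrm{He}_d(\xi)\}.$$
Now apply Cauchy–Schwarz. ∎

**Lemma S3.** *Let $L$ and $L'$ be the densities of $N(a,I+A)$ and $N(a',I+A')$ with respect to $N(0,I)$, where $\|A\|_{op},\|A'\|_{op}\le\tau\le1/2$. Then*
$$\log E_0LL'=\tfrac12\operatorname{tr}(AA')+a^\top a'+\tfrac12a^\top A'a+\tfrac12a'^\top Aa'+O\{\tau^2(\|A\|_F^2+\|A'\|_F^2+|a|^2+|a'|^2)\}.$$

*Proof.* If $A'$ is positive definite, then $L'(z)$ is the average of $e^{u^\top z-|u|^2/2}$ over $u\sim N(a',A')$. So $E_0LL'$ is the average of $e^{a^\top u+u^\top Au/2}$, and Gaussian integration gives
$$\log E_0LL'=-\tfrac12\log\det(I-AA')+a^\top a'+\tfrac12a'^\top Aa'+\tfrac12(a+Aa')^\top A'(I-AA')^{-1}(a+Aa').$$
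Both sides are analytic in $A'$ on $\|A'\|_{op}<1$, so the identity holds on that whole set.

The last term equals $\frac12a^\top A'a+O\{\tau^2(|a|^2+|a'|^2)\}$. For the first term, expand the logarithm and use
$$|\operatorname{tr}(AA')^k|\le\tau^{2k-2}\|A\|_F\|A'\|_F,\qquad k\ge2.\qquad∎$$
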